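# THE SMOOTHEST POINT OF A MONOTONE MAP IN $n$ DIMENSIONS, WITH AN APPLICATION TO COMPACT OPERATORS ON BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The smooth variational principle gives every 1-Lipschitz convex function on a Euclidean unit ball a point where its gradient obeys a Lipschitz estimate with an absolute constant. We ask what constant is available for monotone maps from the unit ball of an $n$-dimensional normed space $X$ into the dual ball. The best one-sided Lipschitz constant lies between $n\,\mathrm{vr}(X^*)^2$ and $n\,d(X)^2$, where $\mathrm{vr}$ is the volume ratio and $d$ is the distance to Euclidean space. It is therefore at least $n$, and equals $n$ exactly when $X$ is Euclidean. In the Euclidean case some ball of radius $r\le 1/4$ has oscillation at most $C\min\{nr,r^{1/3}\}$. This order is attained when $r$ is small in terms of $n$, and also when $n\ge C_0r^{-4}$. Consequently every infinite-dimensional Banach space carries a compact continuous monotone operator which is nowhere Hölder of any order above $1/3$.

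**1. Introduction.** Borwein and Preiss [3, Theorem 4.1] showed that a continuous convex function is, at a dense set of points, as smooth as the norm of the space. In Hilbert space this yields the Lipschitz smooth points of Fabian [7], with a constant that does not involve the dimension. The Fréchet and Gâteaux cases of their theorem have counterparts for all monotone operators [11, 17]. In finite dimensions so does the Lipschitz case, since monotone maps are differentiable almost everywhere [13]. What then becomes of the constant? We know of no earlier discussion of this question.

In §2 we record the bound for subdifferentials and obtain, by a volume argument, a bound about $n$ times larger for monotone maps. That argument only finds an average point, so one might expect the best point to do much better.

In §3 we show that it need not. Our main result, Theorem 3.5, gives the exact constant $n$ in Euclidean space and shows that every non-Euclidean norm is worse. The idea is that rapid shearing can concentrate the whole trace of a derivative in one direction without destroying monotonicity. The thin layers in which the shear changes can be made steep at negligible cost, so no exceptional point survives.

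In §4 we replace points by balls of a prescribed radius. Here a bound independent of dimension holds with exponent $1/3$, and a construction with tournaments shows that finite-dimensional maps attain it. In §5 that construction is carried into an arbitrary infinite-dimensional Banach space.

**2. Upper estimates.** Until §5, $X$ is $\mathbf R^n$ with a norm $\|\cdot\|$ and closed unit ball $B$. An inner product, with norm $|\cdot|$, identifies $X^*$ with $\mathbf R^n$ and may be chosen as convenient. The dual norm and ball are $\|\cdot\|_*$ and $B^*$. We write $d(X)$ for the Banach–Mazur distance from $X$ to $\ell_2^n$, and
$$\mathrm{vr}(X^*):=(\operatorname{vol}B^*/\operatorname{vol}\mathcal E)^{1/n},$$
where $\mathcal E$ is the ellipsoid of largest volume in $B^*$.

The symmetric and skew parts of a derivative $DT$ are $D^sT$ and $D^aT$. Symmetric matrices are ordered as quadratic forms, and
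$$\|S\|:=\sup\{|\langle Sh,h\rangle|:h\in B\}.$$
This norm is increasing on $\{S\ge0\}$, and $\|u\otimes u\|=\|u\|_*^2$. The Euclidean operator norm of a matrix $M$ is $|M|$.

DEFINITION 2.1. A map $T$ is *monotone* if $\langle T(x)-T(y),x-y\rangle\ge0$ throughout its domain. No continuity is assumed, so selections of set-valued operators are included. The *one-sided Lipschitz constant* of $T$ at an interior point $x$ is
$$\ell(T,x):=\limsup_{h\to0}\frac{\langle T(x+h)-T(x),h\rangle}{\|h\|^2}.$$
It equals $\|D^sT(x)\|$ where $T$ is differentiable. Set
$$\Lambda(X):=\sup\Big\{\inf_{\|x\|<1}\ell(T,x)\ :\ T\colon B\to B^*\text{ monotone}\Big\}.\tag{2.1}$$

For comparison we give the finite-dimensional form of the argument in [3].

PROPOSITION 2.2. *Let $T\colon B\to B^*$ select subgradients of a convex function $f$, and let $\lambda>d^2$, where $d:=d(X)$. There is $x$ with $\|x\|\le d^2/\lambda$ such that*
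$$\|T(x+h)-T(x)\|_*\le2\lambda\|h\|\qquad\text{whenever }2\|h\|\le1-d^2/\lambda .$$
*If $f$ is $C^2$ then also $\ell(T,x)\le\lambda$.*

PROOF. Arrange that $|\cdot|\le\|\cdot\|\le d|\cdot|$. The function $f$ is 1-Lipschitz, so $f-\lambda|\cdot|^2/2$ has a maximum on $B$ at some $x$. Comparison with $(1-t)x$, as $t\downarrow0$, gives $\lambda|x|^2\le\|x\|$. Hence $\|x\|\le d^2/\lambda<1$. It follows that $T(x)=\lambda x$ and
$$0\le R(h):=f(x+h)-f(x)-\langle T(x),h\rangle\le\lambda\|h\|^2/2.$$
This proves the last assertion. For the first, let $\|k\|=\|h\|$ and note that
$$\langle T(x+h)-T(x),k\rangle\le R(h+k)-R(h)\le2\lambda\|h\|^2.\qquad\square$$

PROPOSITION 2.3. *Let $T\colon B\to B^*$ be monotone.*

(a) *The mean of $\|D^sT\|$ over $B$ is at most $n\,d(X)^2$.*

(b) *If $X=\ell_2^n$, the mean of $\operatorname{div}T+|D^aT|$ over $B$ is at most $2n$. This function dominates $|DT|$.*

PROOF. By Mignot's theorem [13], $T$ is differentiable almost everywhere, and $D^sT\ge0$ there. No principal submatrix of $DT$ has a negative eigenvalue, so all principal minors are nonnegative. In a suitable orthonormal basis the $(1,2)$ entry of $D^aT$ is $|D^aT|$, and the corresponding $2\times2$ minor is at least $|D^aT|^2$. Expanding in principal minors, we obtain for $t>0$
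$$\det(I+tDT)\ge1+t\operatorname{div}T+t^2|D^aT|^2.\tag{2.2}$$

Again arrange that $|\cdot|\le\|\cdot\|\le d|\cdot|$, so that $B^*\subset d^2B$. The map $I+tT$ is injective and takes $B$ into $(1+td^2)B$. The area formula, applied on the set of differentiability [8, 3.1.8 and 3.2.3], gives
$$\int_B\det(I+tDT)\le(1+td^2)^n\operatorname{vol}B.\tag{2.3}$$
Letting $t\downarrow0$ shows that the mean of $\operatorname{div}T$ is at most $nd^2$. Since $\|D^sT\|\le|D^sT|\le\operatorname{div}T$, we have (a) and the last claim in (b).

For the first claim in (b) take $d=1$ and $t=1/n$ in (2.2) and (2.3). Then use $(1+1/n)^n-1<7/4$ and the inequality $s\le s^2+1/4$ with $s=|D^aT|/n$. $\square$

**3. The sharp constant.** The following quantity measures how steep a monotone perturbation of a linear map can be made.

DEFINITION 3.1. For $S\ge0$ let
$$\nu(S):=\sup\Big\{\sum_{i=1}^m\|u_i\|_*^2\ :\ m\in\mathbf N,\ \sum_{i=1}^m u_i\otimes u_i\le S\Big\}.$$

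This is the square of the 2-summing norm of $S^{1/2}\colon\ell_2^n\to X^*$. In Euclidean space it is the trace. Part (a) below is a form of Pietsch's domination theorem; see [16].

LEMMA 3.2. *Let $S>0$.*

(a) *$\nu(S)$ is the minimum of $\operatorname{tr}(AS)$ over symmetric $A$ such that $\langle Au,u\rangle\ge\|u\|_*^2$ for all $u$.*

(b) *If $\mathcal E$ is the Euclidean unit ball then $\nu(S)\ge n(\det S)^{1/n}$.*

PROOF. (a) Each such $A$ satisfies $\nu(S')\le\operatorname{tr}(AS')$ for all $S'\ge0$, so $\nu$ is finite. It is also superadditive and positively homogeneous, hence concave. At the interior point $S$ it therefore has a supergradient $A$, for which $\nu(S')\le\operatorname{tr}(AS')$ with equality at $S$. Taking $S'=u\otimes u$ shows that $A$ is of the required kind.

(b) For this $A$ the ellipsoid $\{u:\langle Au,u\rangle\le1\}$ lies in $B^*$, so $\det A\ge1$. Apply the arithmetic-geometric mean inequality to the eigenvalues of $S^{1/2}AS^{1/2}$. $\square$

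Fix $L>0$. Call a symmetric matrix $S$ *admissible* if there are $\delta>0$ and a bounded $C^\infty$ map $v\colon\mathbf R^n\to\mathbf R^n$ such that, at every $x$,
$$S+D^sv(x)\ge\delta I\quad\text{and}\quad\|S+D^sv(x)\|\ge L+\delta.\tag{3.1}$$
Replacing $v(x)$ by $v(Nx)/N$ preserves (3.1), so $v$ may be taken uniformly small.

LEMMA 3.3. *Every $S>0$ with $\nu(S)>L$ is admissible.*

PROOF. Write $a\odot b:=(a\otimes b+b\otimes a)/2$. We first prove a mixing rule. Suppose $S_0$ and $S_1$ are admissible and $S_1-S_0=a\odot b$ with $b\ne0$. We claim that for $0<\lambda<1$ and $\eta>0$,
$$\bar S:=(1-\lambda)S_0+\lambda S_1+\eta\,b\otimes b\quad\text{is admissible.}\tag{3.2}$$

Let $v_0,v_1$ satisfy (3.1) for $S_0,S_1$ with a common $\delta\le1$, and choose $M$ with $M\|b\|_*^2\ge L+1$. Select smooth 1-periodic functions $\chi\colon\mathbf R\to[0,1]$ and $\beta\colon\mathbf R\to[0,\infty)$, with means $\lambda$ and $\eta$, such that $\beta\ge M$ wherever $0<\chi<1$. This is possible because $\chi$ may pass between $0$ and $1$ on arbitrarily short intervals. Let $\varphi$ and $\psi$ be periodic primitives of $\chi-\lambda$ and $\beta-\eta$. With $t:=\langle b,x\rangle$, define
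$$v(x):=\varphi(t)a+\psi(t)b+N^{-1}\big[(1-\chi(t))v_0(Nx)+\chi(t)v_1(Nx)\big].$$
Then $v$ is smooth and bounded, and
$$\bar S+D^sv(x)=(1-\chi)\big[S_0+D^sv_0(Nx)\big]+\chi\big[S_1+D^sv_1(Nx)\big]+\beta\,b\otimes b+R_N(x).$$
Here $R_N(x)=N^{-1}\chi'(t)\,(v_1-v_0)(Nx)\odot b$ tends uniformly to zero as $N\to\infty$.

The sum of the first three terms is at least $\delta I$. Its norm is at least $L+\delta$: use (3.1) where $\chi$ is $0$ or $1$, and the term $\beta\,b\otimes b$ elsewhere. Taking $N$ large proves (3.2).

Now let $S$ be as in the statement. Shrinking the vectors of Definition 3.1 slightly, we may write
$$S=R+\sum_{i=1}^mu_i\otimes u_i,\qquad R>0,\quad u_i\ne0,\quad\sum_{i=1}^m\|u_i\|_*^2>L.$$
We show by induction on $m$ that every matrix of this form is admissible. For $m=1$ take $v=0$.

For $m\ge2$ put
$$\alpha:=\|u_1\|_*^2+\|u_2\|_*^2,\quad\lambda:=\|u_1\|_*^2/\alpha,\quad z_1:=u_1/\sqrt\lambda,\quad z_0:=u_2/\sqrt{1-\lambda}.$$
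Then $\|z_0\|_*^2=\|z_1\|_*^2=\alpha$. After changing the sign of $u_2$ if necessary, $b:=z_1+z_0$ is nonzero. Choose $\eta>0$ with $R':=R-\eta\,b\otimes b>0$. By induction the matrices
$$S_j:=R'+z_j\otimes z_j+\sum_{i\ge3}u_i\otimes u_i\qquad(j=0,1)$$
are admissible. Their difference is $(z_1-z_0)\odot b$, and the matrix in (3.2) is $S$. $\square$

THEOREM 3.4. *Let $T_0$ be $C^\infty$ near a compact set $K$. Suppose that $D^sT_0>0$ and $\nu(D^sT_0)>L$ on $K$. For each $\varepsilon>0$ there is a $C^\infty$ map $T$ such that, at every point of $K$,*
$$\|T-T_0\|_*<\varepsilon,\qquad D^sT>0,\qquad\|D^sT\|>L.$$

PROOF. For $y\in K$ and $\kappa<1$ close to $1$, Lemma 3.3 shows that $\kappa D^sT_0(y)$ is admissible. Near $y$ the matrix $D^sT_0$ exceeds it by a positive multiple of $I$. By compactness there is $\eta>0$ such that the following holds for all small $\rho$. Each cube $Q$ of side $2\rho$ meeting $K$ has an admissible matrix $S_Q$ with
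$$D^sT_0\ge S_Q+\eta I\quad\text{on }Q.$$
Let $v_Q$ satisfy (3.1) for $S_Q$. Choose $M$ with $M\|e_i\|_*^2\ge L+1$ for each coordinate vector $e_i$.

Take a smooth partition of unity on $\mathbf R$ consisting of the $\rho\mathbf Z$-translates of one function supported in an interval of length $2\rho$. By making the overlaps short we can find a smooth $\rho$-periodic $\beta\ge0$, with mean $\eta$, such that $\beta\ge M$ wherever no member of the partition equals $1$. Its primitive $\psi(t):=\int_0^t(\beta-\eta)$ satisfies $|\psi|\le\eta\rho$.

Products over the coordinates give a partition of unity $\{\chi_Q\}$ on $\mathbf R^n$, subordinate to cubes of side $2\rho$. Summing over the finitely many of these cubes which meet $K$, set
$$T(x):=T_0(x)+\sum_{i=1}^n\psi(x_i)e_i+N^{-1}\sum_Q\chi_Q(x)v_Q(Nx).$$
On $K$, up to an error which is uniformly $O(1/N)$, we have
$$D^sT(x)\ge\sum_Q\chi_Q(x)\big[S_Q+D^sv_Q(Nx)\big]+\sum_{i=1}^n\beta(x_i)\,e_i\otimes e_i.$$
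At each $x\in K$ either some $\chi_Q(x)$ is $1$ or some $\beta(x_i)$ is at least $M$. So the right side is at least $\delta I$ and has norm at least $L+\delta$, with $\delta>0$ independent of $x$ and $N$. Choose first $\rho$ small and then $N$ large. $\square$

THEOREM 3.5. *Every $n$-dimensional real normed space $X$ satisfies*
$$n\,\mathrm{vr}(X^*)^2\ \le\ \Lambda(X)\ \le\ n\,d(X)^2.\tag{3.3}$$
*In particular $n\le\Lambda(X)\le n^2$, and $\Lambda(X)=n$ if and only if $X$ is Euclidean. The lower bound remains valid if only $C^\infty$ maps are allowed in* (2.1).

PROOF. The upper bound follows from Proposition 2.3(a).

For the lower bound let $\mathcal E$ be the Euclidean unit ball. Santaló's inequality $\operatorname{vol}B\cdot\operatorname{vol}B^*\le(\operatorname{vol}\mathcal E)^2$ (see [16]) gives
$$J:=(\operatorname{vol}B^*/\operatorname{vol}B)^{1/n}\ge\mathrm{vr}(X^*)^2.$$
By Brenier's theorem [4] there is a convex function $f$ on the interior of $B$ whose gradient carries the uniform probability on $B$ to that on $B^*$. By McCann's theorem [12, Theorem 4.4], the absolutely continuous part of its Hessian has determinant $J^n$ almost everywhere in $B$.

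Let $0<\delta<1/2$, let $k$ be a smooth probability density supported in $\delta B$, and put
$$T_0(x):=(\nabla f*k)\big((1-2\delta)x\big).$$
This map is smooth near $B$ and takes $B$ into $B^*$. The distributional Hessian of $f$ dominates its absolutely continuous part, and $\det^{1/n}$ is increasing and concave on $\{S\ge0\}$. Hence $(\det D^sT_0)^{1/n}\ge(1-2\delta)J$ on $B$. In particular $D^sT_0>0$ there, and Lemma 3.2(b) gives
$$\nu(D^sT_0)\ge(1-2\delta)nJ.$$

Apply Theorem 3.4 with $K=B$ and any positive $L<(1-2\delta)nJ$. The resulting $T$ is monotone on the convex set $B$, and $T/(1+\varepsilon)$ takes $B$ into $B^*$. Thus $\Lambda(X)\ge L/(1+\varepsilon)$, and (3.3) follows.

Finally, $d(X)\le\sqrt n$ by John's theorem, while $\mathrm{vr}(X^*)\ge1$ with equality only if $B^*=\mathcal E$. $\square$

REMARK 3.6. (a) In $\ell_2^n$ the supremum (2.1) equals $1$ for smooth gradient maps, by Proposition 2.2 and the example of the identity. For smooth monotone maps it equals $n$. Indeed Lemma 3.3 produces smooth monotone maps of $\mathbf R^n$, uniformly close to the identity, with $\ell(T,x)>n-\varepsilon$ at every point.

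(b) If $\ell(T,x)$ is replaced by the full pointwise Lipschitz constant, the Euclidean supremum lies between $n$ and $2n$, by Proposition 2.3(b). We have not determined its exact value.

(c) For $X=\ell_p^n$ with $1\le p\le2$, both $\mathrm{vr}(X^*)$ and $d(X)$ have order $n^{1/p-1/2}$. Hence $\Lambda(\ell_p^n)$ has order $n^{2/p}$, and the order $n^2$ occurs for $\ell_1^n$.

(d) The construction in Lemma 3.3 is an instance of convex integration by laminates, for which see Gromov [9] and Müller and Šverák [14]. Estimates for the derivative of a monotone map and for its minors, of the kind used in §2, are developed by Alberti and Ambrosio [1]. The matching lower bound at every point appears to be new.

**4. Oscillation on balls.** In this section $X=\ell_2^n$. For $0<r\le1/4$ define
$$\omega_n(r):=\sup_T\ \inf_{|x|\le1-r}\operatorname{diam}T(x+rB),$$
where $T\colon B\to B$ ranges over monotone maps. For subdifferentials the same quantity is at most $8r$, by Proposition 2.2 with $\lambda=2$.

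PROPOSITION 4.1. *There is an absolute constant $C$ with $\omega_n(r)\le C\min\{nr,r^{1/3}\}$.*

PROOF. We begin with the bound $Cnr$. By the Debrunner–Flor theorem [5], a monotone subset of $\mathbf R^n\times B$ can be enlarged within $\mathbf R^n\times B$ to contain a pair with any prescribed first coordinate. By Zorn's lemma we may thus assume that $T$ is a monotone map of $\mathbf R^n$ into $B$.

Let $T_j$ be mollifications converging to $T$ almost everywhere. They are monotone and take values in $B$. Put $q_j:=\operatorname{div}T_j+|D^aT_j|$. By Proposition 2.3(b) and scaling, the mean of $q_j$ over $\rho B$ is at most $2n/\rho$.

Fix $x$, let $g$ be a standard Gaussian vector, and set $y:=x+rg$ and $m:=\mathbf E\,T(y)$. Given $z=x-rk$ with $|k|\le1$, write $T(z)-m=|T(z)-m|\,w$ with $|w|=1$. Let
$$\phi:=\min\{1,(\langle g,w\rangle-2)_+\}.$$
Monotonicity says that $\langle T(z)-m,g+k\rangle\le\langle T(y)-m,g+k\rangle$. Since $\langle w,g+k\rangle\ge1$ where $\phi>0$,
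$$|T(z)-m|\;\mathbf E\phi\le\mathbf E\big[\phi\,\langle T(y)-m,g+k\rangle\big].\tag{4.1}$$

The right side is the limit of the same expression formed with $T_j$ and $m_j:=\mathbf E\,T_j(y)$. Gaussian integration by parts bounds that expression by
$$r\,\mathbf E\operatorname{div}T_j(y)+\mathbf E|\langle T_j(y)-m_j,w\rangle|+\mathbf E|\langle T_j(y)-m_j,k\rangle|.$$
The Gaussian Poincaré inequality $\mathbf E|F(g)-\mathbf EF(g)|\le\sqrt{\pi/2}\;\mathbf E|\nabla F(g)|$ [15] shows that this is at most $4r\,\mathbf Eq_j(y)$. As $\mathbf E\phi$ is a positive absolute constant, (4.1) yields
$$\operatorname{diam}T(x+rB)\le C'r\,q(x),\qquad q(x):=\liminf_j\mathbf E\,q_j(x+rg).$$

Now let $x$ be an independent centred Gaussian vector with covariance $I/(16n)$. Then $|x|\le1/2$ with probability at least $3/4$, and $x+rg$ has covariance $\tau^2I$ with $\tau\ge1/(4\sqrt n)$. The law of $x+rg$ is a mixture of uniform laws on balls $\rho B$, where $(\rho/\tau)^2$ is chi-squared with $n+2$ degrees of freedom. Thus
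$$\mathbf E\rho^{-1}\le(\mathbf E\rho^{-2})^{1/2}=1/(\tau\sqrt n)\le4.$$
Fatou's lemma gives $\mathbf Eq(x)\le8n$. So some $x$ with $|x|\le1/2$ has $q(x)\le16n$, as required.

The second bound is a quantitative form of the classical argument for generic continuity; compare [11]. Let $N:=\lfloor r^{-2/3}/2\rfloor\ge1$ and $t:=1/(2N)$, so that $r^{2/3}\le t\le2r^{2/3}$. Put $M(\rho):=\sup_{\rho B}|T|^2$. For some integer $0\le j<N$ we have $M(2(j+1)t)\le M(2jt)+2t$.

Choose $y\in2jtB$ with $|T(y)|^2\ge M(2jt)-t$, and write $T(y)=|T(y)|w$ with $|w|=1$. For $|h|\le r$ let $\zeta:=T(y+tw+h)-T(y)$. Monotonicity gives $\langle\zeta,w\rangle\ge-r|\zeta|/t\ge-\sqrt t\,|\zeta|$. Hence
$$|\zeta|^2=|T(y)+\zeta|^2-|T(y)|^2-2\langle\zeta,T(y)\rangle\le3t+2\sqrt t\,|\zeta|.$$
So $|\zeta|\le3\sqrt t$, and $\operatorname{diam}T(y+tw+rB)\le9r^{1/3}$. $\square$

To attain the second bound we need, at each point, a steep direction which is unaffected by the coordinates already in use. A tournament supplies one.

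THEOREM 4.2. *There is an absolute constant $C_0$ with the following property. If $0<r\le1/4$ and $n\ge C_0r^{-4}$, there is a continuous monotone $T\colon\mathbf R^n\to\mathbf R^n$ with $T(B)\subset B$ such that every $x\in B$ admits $h$ with*
$$|h|=r\quad\text{and}\quad\langle T(x+h)-T(x),h\rangle\ge r^{4/3}/70.\tag{4.2}$$

PROOF. Put $b:=r/3$, $s:=\lceil2/b^2\rceil$ and $N:=8^s$. We use two standard random constructions.

First, there is a tournament on $\{1,\dots,N\}$ in which, for each set of at most $s$ vertices, some other vertex beats them all. This is due to Erdős [6]: a random tournament fails with probability at most $N^s(1-2^{-s})^{N-s}<1$.

Second, if $n$ exceeds a sufficiently large absolute multiple of $s\log N$, there is an $n\times N$ matrix $U$ such that
$$\tfrac12|\xi|^2\le|U\xi|^2\le2|\xi|^2\tag{4.3}$$
whenever $\xi$ has at most $s$ nonzero coordinates [2, Theorem 5.2]. Since $s\log N=O(r^{-4})$, this fixes $C_0$.

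Define $G\colon\mathbf R^N\to\mathbf R^N$ by
$$G(\xi)_i:=\xi_i\,\sigma_i(\xi),\qquad\sigma_i(\xi):=\tfrac12\xi_i^2+\sum_{j\text{ beats }i}\xi_j^2.$$
Each pair of vertices is counted once, so $\langle G(\xi),\xi\rangle=|\xi|^4/2$. For the same reason, with $\zeta:=\xi'-\xi$,
$$\begin{aligned}\langle G(\xi')-G(\xi),\zeta\rangle&=\tfrac12\sum_i\big(\sigma_i(\xi')+\sigma_i(\xi)\big)\zeta_i^2+\tfrac12\sum_i\big(\sigma_i(\xi')-\sigma_i(\xi)\big)(\xi_i'^2-\xi_i^2)\\&=\tfrac12\sum_i\big(\sigma_i(\xi')+\sigma_i(\xi)\big)\zeta_i^2+\tfrac14\big(|\xi'|^2-|\xi|^2\big)^2.\end{aligned}$$
Since $\sigma_i(\xi')+\sigma_i(\xi)\ge\sigma_i(\zeta)/2$, we obtain
$$\langle G(\xi')-G(\xi),\xi'-\xi\rangle\ge|\xi'-\xi|^4/8.\tag{4.4}$$
Being continuous and coercive, $G$ is onto. By (4.4) it has a continuous inverse.

For $c\in\mathbf R^N$ let $c^\flat_i:=(|c_i|-b)_+\operatorname{sgn}c_i$ and $\xi(c):=G^{-1}(c^\flat)$. The numbers $\xi(c)_i$ and $c_i^\flat$ have the same sign and vanish together. So $c_i-c_i^\flat$ is a subgradient of $t\mapsto b|t|$ at $\xi(c)_i$. Adding the monotonicity inequality for these subgradients to (4.4) gives
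$$\langle\xi(c')-\xi(c),c'-c\rangle\ge|\xi(c')-\xi(c)|^4/8.\tag{4.5}$$
Hence $T(x):=\frac12U\xi(U^{\mathsf T}x)$ is continuous and monotone.

Fix $x\in B$. Put $c:=U^{\mathsf T}x$, $\xi:=\xi(c)$ and $A:=\{i:|c_i|>b\}$, so that $A$ is the support of $\xi$. By (4.3) and duality, the squares of any $s$ coordinates of $c$ sum to at most $2$. Therefore $A$ has fewer than $s$ elements and $|c^\flat|\le\sqrt2$. From $|\xi|^4/2=\langle c^\flat,\xi\rangle$ we get $|\xi|\le\sqrt2$, and then (4.3) gives $|T(x)|\le1$.

Choose $i\notin A$ which beats every member of $A$. Let $h:=\pm r\,Ue_i/|Ue_i|$, with the sign of $c_i$ (either sign if $c_i=0$). Put $c':=U^{\mathsf T}(x+h)$ and $\xi':=\xi(c')$. By (4.3), $|c_i'|\ge r/\sqrt2\ge2b$. The sum $\sigma_i$ involves only coordinates outside $A$, where $\xi$ vanishes. Thus
$$b\le|c_i'|-b=|\xi_i'|\,\sigma_i(\xi')\le|\xi'-\xi|^3.$$
By (4.5),
$$\langle T(x+h)-T(x),h\rangle=\tfrac12\langle\xi'-\xi,c'-c\rangle\ge b^{4/3}/16\ge r^{4/3}/70.\qquad\square$$

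COROLLARY 4.3. (a) *For every $n$, $\liminf_{r\to0}\omega_n(r)/r\ge2n$.*

(b) *If $0<r\le 1/4$ and $n\ge C_0r^{-4}$ then $r^{1/3}/70\le\omega_n(r)\le9r^{1/3}$.*

PROOF. (a) For $L<n$, Theorem 3.5 provides a monotone $T\colon B\to B$, smooth near $B$, with $\|D^sT\|>L$ on $B$. Let $w$ be a unit eigenvector for the largest eigenvalue of $D^sT(x)$. By uniform continuity of $DT$,
$$\langle T(x+rw)-T(x-rw),w\rangle\ge2r(L-o(1)),$$
uniformly for $|x|\le1-r$.

(b) Combine Theorem 4.2 with the last line of the proof of Proposition 4.1. $\square$

REMARK 4.4. (a) Each term in Proposition 4.1 is thus of the right order in some range. The two terms cross at $r=n^{-3/2}$, and we have not determined the order of $\omega_n(r)$ between the ranges of Corollary 4.3.

(b) Other bounds for the supremum of a monotone map in terms of integrals, with constants depending on the dimension, are given by Gutiérrez and Montanari [10, Lemma 4.1].

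**5. Compact monotone operators.** Since the maps of Theorem 4.2 are finite-dimensional, they can be placed in any infinite-dimensional space.

THEOREM 5.1. *Let $X$ be an infinite-dimensional real Banach space, and let $\theta\colon(0,1]\to(0,\infty)$ satisfy $\theta(r)/r^{1/3}\to0$ as $r\to0$. There is a monotone $T\colon X\to X^*$ such that, for every $x$ in $X$,*
$$\limsup_{h\to0}\frac{\langle T(x+h)-T(x),h\rangle}{\|h\|\,\theta(\|h\|)}=\infty.\tag{5.1}$$
*On each bounded set, $T$ is weak-to-norm continuous and has relatively compact range.*

PROOF. Choose $0<r_k\le1/(4k^2)$ so small that
$$2^{-k}r_k^{1/3}\ge140\,k\,\theta(2kr_k).\tag{5.2}$$
Let $T_k$ be the map of Theorem 4.2 for $r_k$, acting on a Euclidean space $H_k$.

Dvoretzky's theorem (see [16]) gives a linear map $J_k\colon H_k\to X^*$ with $\frac23|a|\le\|J_ka\|\le|a|$. Define $Q_k\colon X\to H_k$ by $\langle Q_kx,a\rangle=\langle J_ka,x\rangle$. Then $\|Q_k\|\le1$. By separation, each $h\in H_k$ has a preimage of norm at most $2|h|$. Since $Q_k$ has nontrivial kernel, it also has one of norm exactly $2|h|$. Set
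$$T(x):=\sum_{k=1}^\infty2^{-k}J_kT_k(Q_kx/k).$$
Each term is monotone and is a continuous function of finitely many linear functionals. The $k$th term has norm at most $2^{-k}$ when $\|x\|\le k$. So the series converges uniformly on bounded sets, which proves everything except (5.1).

Given $x$ and $k\ge\|x\|$, take $h$ as in (4.2) for $T_k$ at $Q_kx/k$. Choose $h_k\in X$ with $Q_kh_k=kh$ and $\|h_k\|=2kr_k$, so that $h_k\to0$. The other terms of the series are monotone, and so (4.2) and (5.2) give
$$\langle T(x+h_k)-T(x),h_k\rangle\ge2^{-k}k\,r_k^{4/3}/70\ge k\,\|h_k\|\,\theta(\|h_k\|).\qquad\square$$

Taking $\theta(r):=r^{1/3}/\log(e/r)$ gives a single operator which at no point satisfies a Hölder condition of any order above $1/3$. This applies in particular to $\ell_p$ and $L_p[0,1]$ for $2\le p<\infty$, where every continuous convex function has a dense set of Lipschitz smooth points [3, 7].
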